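# Tilted-crBH: Exact FDR Control for Conformal Top-k Selection with an Optimal Power Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal top-k selection uses n ranked calibration items to choose, among m unlabeled test items, those whose outcomes rank in the top k. The crBH procedure of Liao et al. (2027) controls the false discovery rate (FDR) asymptotically, under a boundary condition. We show that without this condition its FDR can remain asymptotically at least 1/4 for a fixed iid population, however small the nominal level. We then propose Tilted-crBH, which lets the testing level vary with the unobserved top-k boundary. It controls the FDR for every exchangeable law and all n, m, k, and it retains every conclusion of the asymptotic theorem for crBH. Write $\nu=\min(n,m)$. At a regular boundary, its FDR and power are within $O((\log\nu/\nu)^{3/4})$ of their limits, whereas the existing finite-sample certificate loses power of order at least $(\log\nu/\nu)^{1/2}$. When n/m is unrestricted, no valid procedure attains an exponent larger than 3/4.

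## 1 Introduction

In screening and retrieval, a candidate is often worth pursuing only if it ranks among the best k of its pool. A trained model suggests an ordering, but the user still has to decide how much of the list to trust.

Liao et al. (2027) pose this decision as an FDR problem. Their main result, Theorem 5, identifies the limiting FDR and power of crBH for iid data with a stable positive selection boundary. It gives no convergence rate and no finite-sample guarantee. Their second procedure, Certified-crBH, is valid in finite samples because it treats calibration items near the top-k boundary as nulls, which costs power. How much power must be given up for exact validity?

We determine the exponent of this cost. The unknown quantity is the number of calibration items that lie above the k-th best test outcome, and its distribution is known exactly. We assign a testing level to each plausible value and require only that these levels average to the target. A linear tilt of the levels has mean zero, so it uses none of the error budget. With a suitable slope, it cancels the leading effect of the unknown boundary.

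Our contributions are as follows.

- We construct Tilted-crBH and prove exact FDR control, convergence of the FDR to its target under a weaker boundary condition, and a $(\log\nu/\nu)^{3/4}$ rate for FDR and power. The last two results also hold for crBH (Theorem 4).
- We show that crBH can fail asymptotically and that Certified-crBH has a slower rate (Propositions 5 and 6).
- We prove that the exponent 3/4 is optimal among all valid rules, including randomized rules that know the population (Theorem 7).

## 2 Related Work

**Conformal selection.** Bates et al. (2023) and Jin & Candès (2023) control the FDR for hypotheses whose truth does not depend on the other test items. Gazin (2024) gives central limit theorems in that setting. Our validity proof builds on the swap argument of Jin & Candès. Like Fithian & Lei (2022), it bounds each item's conditional contribution to the FDR. The top-k formulation, and the device of extending a conservative core, come from Liao et al. (2027).

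**Ranking and rank uncertainty.** Fermanian et al. (2025) build high-probability windows for unobserved ranks, and Liao et al. (2026) use the exact rank distribution. Both target coverage. Lee & Ren (2026) control errors among pairwise orderings. Angelopoulos et al. (2023) calibrate recommendations from many fully ranked lists.

**Tools.** Paying for a confidence window around a nuisance quantity goes back to Berger & Boos (1994). The exponent 3/4 is that of the quantile remainder of Bahadur (1966) and Kiefer (1967), and our local expansions follow Bahadur's method. Conditioning on the pooled sample, which we use for the lower bound, is standard in conformal theory (Angelopoulos et al., 2024).

## 3 Problem Setup

Each item has features X, an outcome Y and a score $S(X)$ from an independently trained model. Independent uniform labels break all ties. We observe all features and the internal outcome ranks of the n calibration items, with rank 1 the best. A test item is *null* if its rank among the m test outcomes exceeds k.

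**Assumption 1 (Exchangeability).** Given the training information, the $n+m$ pairs $(X,Y)$ are exchangeable.

If a rule selects R test items and V of them are null, then
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{Power}=\frac{\mathbb E[R-V]}{k}.$$
A rule is *valid* if $\mathrm{FDR}\le\alpha$ under every law satisfying Assumption 1.

Let $s_{(1)}>\dots>s_{(m)}$ be the test scores, and let $V(r)$ count the nulls among the r highest-scored test items. Put $\tau_m=k/m$ and
$$C_h(r)=\#\{\text{calibration items with rank}>h\text{ and score}>s_{(r)}\}.$$

**The crBH rule.** For $\alpha<1-\tau_m$, crBH returns the longest score prefix whose length r satisfies
$$1+\sum_h\mathbb P(H^\star=h)\,C_h(r)\le\alpha\Big(n+\frac1{1-\tau_m}\Big)\frac rm.\tag{1}$$
Here $H^\star$ is Hypergeometric$(m,k,n)$ if $n\le m$ and BetaBinomial$(n,k,m-k)$ otherwise. Its mean is $n\tau_m$ (Liao et al., 2027, Eq. (8) and the proof of Theorem 2).

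**The iid regime.** For asymptotic statements, the items are iid from a fixed population, the score is fixed, $\nu\to\infty$, $\tau_m\to\tau\in(0,1)$ and $0<\alpha<1-\tau$. The ratio n/m is arbitrary. Throughout,
$$\varepsilon=(\log\nu/\nu)^{1/2}.$$
Let U and W be the randomized upper-tail quantiles of the score and the outcome. Both are uniform, and small values are good. Define
$$N(z,w)=\mathbb P(U\le z,\,W>w),\qquad N(z)=N(z,\tau),\qquad A(z)=z-N(z),$$
$$z_<=\sup\big(\{z\in[0,1]:N(z)<\alpha z\}\cup\{0\}\big),\qquad z_\le=\sup\{z\in[0,1]:N(z)\le\alpha z\}.$$
The boundary is *stable and positive* if $z_<=z_\le=z^*>0$. The limiting power of crBH is then $\Pi^*=A(z^*)/\tau$. Only our rate statements need the next condition.

**Assumption 2 (Regular boundary).** The boundary is stable and positive, $|k-\tau m|\le1$, and $N(z,w)$ has a Lipschitz gradient near $(z^*,\tau)$. Writing the gradient at that point as $(g,-\rho)$, we have $\kappa:=g-\alpha>0$.

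Both g and $\rho$ lie in $[0,1]$. The first is the null probability at the score cutoff. The second is the fraction of items at the outcome boundary whose scores pass that cutoff.

## 4 Method

### 4.1 The Tilted-crBH procedure

If $\alpha\ge1-\tau_m$, we select every test item, which is valid. Assume from now on that $\alpha<1-\tau_m$.

Set aside the first $n_0=\lfloor\nu^{4/5}/2\rfloor$ calibration items as a pilot. Compute ranks and the counts $C_h(r)$ within the other $n_1=n-n_0$ items. Choose a window $0\le h_-\le h_+\le n_1$ and a positive level $a(h)$ for each integer h in it. Put
$$K=h_+-h_-,\qquad \lambda=\min_h a(h),\qquad \mu=(n_1+1)/m.$$

The *core count* $R_0$ is the largest $r\in\{1,\dots,m\}$ with
$$1+C_{h_-}(r)\le\lambda\mu r.\tag{2}$$
If there is none, set $R_0=R=0$. Otherwise R is the largest $r\in\{R_0,\dots,m\}$ with
$$1+C_h(r)+K\Big(\frac r{R_0}-1\Big)\le a(h)\,\mu r\qquad\text{for all }h_-\le h\le h_+.\tag{3}$$
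The value $r=R_0$ always qualifies. We select the R highest-scored test items. The term containing K pays for items inside the window, because swapping one of them into the test pool can change the selection size.

**Theorem 3 (Averaging the levels).** *Let $H\sim\mathrm{BetaBinomial}(n_1+1,k,m-k)$ and $H^c\sim\mathrm{BetaBinomial}(n_1,k,m-k+1)$. Suppose Assumption 1 holds and the window and levels are fixed given the pilot. Then, conditionally on the pilot, the rule (2)–(3) satisfies*
$$\mathrm{FDR}\le\mathbb P(H^c<h_-)+\mathbb E\big[a(H\wedge h_+)\mathbf 1\{H\ge h_-\}\big].\tag{4}$$

Appendix A gives the proof. To choose the levels, let $x_h=h/(n_1+1)-\tau_m$. At a regular boundary, the estimated FDP $(1+C_h(r))/(\mu r)$ varies with h like $-(\rho/z^*)x_h$. A constant level must absorb this variation over the whole window. A level with the same slope tracks it, and $\mathbb E x_H=0$. The pilot estimates this slope.

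**Algorithm 1 (Tilted-crBH).**

1. *Estimate the cutoff.* Put $k_0=\lfloor\tau_mn_0\rfloor$ and $l_0=\lfloor n_0\nu^{-1/4}\rfloor$. Let $\hat t$ be the largest $t\le n_0$ such that at most $\alpha t$ of the t highest-scored pilot items have pilot rank exceeding $k_0$.
2. *Estimate the slope.* Count those of the $\hat t$ items with pilot rank in $(k_0,k_0+l_0]$, and divide by $l_0$ to obtain $\hat\rho$. Set $\hat\beta=\min\{\hat\rho n_0/\hat t,\log\nu\}$, or $\hat\beta=0$ if $\hat t\,l_0=0$.
3. *Set the window.* Take $h_-=0\vee\lfloor(n_1+1)(\tau_m-3\varepsilon)\rfloor$ and $h_+=n_1\wedge\lceil(n_1+1)(\tau_m+3\varepsilon)\rceil$.
4. *Set the levels.* Take $a(h)=\alpha_0-\hat\beta x_h$, where $\alpha_0$ makes the right side of (4) equal to $\alpha$. This is a linear equation in $\alpha_0$.
5. *Select.* Return the empty set if $\min_h a(h)\le0$. Otherwise apply (2)–(3).

### 4.2 Finite-sample and asymptotic characterization

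**Theorem 4 (FDR and power of Tilted-crBH).**

*(a) Under Assumption 1, $\mathrm{FDR}\le\alpha$ for all $n,m\ge1$ and $1\le k\le m$.*

*(b) In the iid regime, for every $\eta>0$, with probability tending to one,*
$$z_<-\eta\le\frac Rm\le z_\le+\eta,\qquad \frac{A(z_<)}\tau-\eta\le\frac{R-V}{k}\le\frac{A(z_\le)}\tau+\eta.$$
*Hence every limit point of the power lies in $[A(z_<)/\tau,A(z_\le)/\tau]$. If $z_<>0$, then $\mathrm{FDP}\to\alpha$ in probability and $\mathrm{FDR}\to\alpha$, whether or not $z_<=z_\le$.*

*(c) If Assumption 2 also holds, there is a constant C, depending only on the population, the score, $\alpha$ and $\tau$, such that for all large $\nu$,*
$$|\mathrm{FDR}-\alpha|+|\mathrm{Power}-\Pi^*|\le C\Big(\frac{\log\nu}{\nu}\Big)^{3/4}.$$

*Parts (b) and (c) also hold for crBH.*

The proof is in Appendix B. Part (b) contains Theorem 5 of Liao et al. (2027), and part (c) supplies its rate. Part (a) covers zero boundaries, fixed k and scores that change with the sample size.

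### 4.3 Comparison with the existing procedures

Liao et al. (2027) give a seven-item exchangeable example in which crBH exceeds the level 20/33 by 4/1155. The failure can also be large and persistent for iid data at conventional levels.

**Proposition 5 (Asymptotic failure of crBH).** *Let the items be iid with $Y\sim\mathrm{Unif}(0,1)$ and $S(X)=X=-|Y-1/2|$, and let $n=m=2k\to\infty$. For every $\alpha\in(0,1/2)$, crBH has $\liminf\mathrm{FDR}\ge1/4$.*

Certified-crBH reserves two error budgets, $\delta$ and $\gamma$. Corollary 9 of Liao et al. (2027) shows that, at a stable positive boundary, its power tends to $\Pi^*$ when
$$\delta\to0,\qquad\gamma\to0,\qquad\log(1/\delta)=o(\nu).\tag{5}$$

**Proposition 6 (Cost of the existing certificate).** *Suppose Assumption 2 holds with $\rho>0$ and $g<1$. There is $c>0$ such that, for any deterministic budgets satisfying (5), Certified-crBH has $\mathrm{Power}\le\Pi^*-c(\log\nu/\nu)^{1/2}$ for all large $\nu$.*

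Under these conditions Tilted-crBH is eventually more powerful, with the same finite-sample guarantee. Appendix C proves both propositions.

### 4.4 Optimality of the exponent

In this subsection a rule may return any subset of the test pool. It may use independent randomization and may be tailored to the population.

**Theorem 7 (Lower bound).** *Fix $\alpha\in(0,1/2)$ and $\tau=1/2$. There is a population satisfying Assumption 2 with the following property. Let $\theta\in(0,1]$, $k=\lceil n^{1+\theta}\rceil$ and $m=2k$. Under iid sampling, every sequence of valid rules satisfies*
$$\mathrm{Power}\le\Pi^*-n^{-3/4-\theta}\qquad\text{for all large }n.$$
*If $\mathbb P(R>0)\to1$, it also satisfies $\mathrm{FDR}\le\alpha-n^{-3/4-\theta}$ for all large n.*

Here $\nu=n$ and $\theta$ is arbitrarily small, so neither term in Theorem 4(c) admits a larger exponent for a valid rule. The reason is that validity must hold conditionally on each pooled sample. Pooled samples have small fluctuations near the top-k boundary that move the FDP but are almost invisible in the observed data, and a valid rule must leave room for them. Appendix D gives the proof.

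## 5 Limitations

The lower bound uses pools with $m/n\to\infty$ at an arbitrarily small polynomial rate. It does not exclude faster rates at a fixed ratio, or for rules required to be valid only for iid data. The optimal logarithmic factor is also open. The power comparisons are asymptotic and we report no experiments. For small pools, the pilot and the penalty in (3) may outweigh the gain.

## 6 Conclusion

Averaging the testing level over the unobserved boundary gives exact FDR control for top-k selection under exchangeability. A linear tilt improves the exponent of the power cost from 1/2 to 3/4, which is optimal over unrestricted pool sizes.

## A Finite-Sample FDR Proofs

Fix a *bag* of $n_1+1$ items, ranked by outcome, and $m-1$ other test items. For an item i of the bag, with score $S_i$, run (2)–(3) with i as the remaining test item and the rest of the bag as calibration data. Write $R_0^i$ and $R^i$ for the resulting counts. Say that i is *selected* if this run selects it.

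**Lemma 8 (Deterministic swap bound).** *For $h_-\le h\le h_+$,*
$$\sum_{i:\ \text{bag rank of }i\,>\,h}\frac{\mathbf 1\{i\text{ is selected}\}}{R^i\vee1}\le a(h)\mu .$$

*Proof.* **Thresholds.** We may evaluate (2) and (3) at any score s of the $n_1+m$ items, counting the test and calibration scores that are at least s. For a given prefix length r, the threshold $s_{(r)}$ has the smallest calibration counts, so the largest passing length is unchanged.

Let $F_h(s)$ count the bag items with bag rank exceeding h and score at least s. Let $t(s)$ be one plus the number of other test scores that are at least s. In run i, a threshold $s\le S_i$ gives prefix length $t(s)$, and
$$1+C_h\ge F_h(s),\quad\text{with equality if the bag rank of }i\text{ exceeds }h.\tag{6}$$
Indeed, if that rank is at most h, then $C_h=F_{h+1}(s)\ge F_h(s)-1$. A threshold $s>S_i$ gives prefix length $t(s)-1$, and $C_h=F_h(s)$ if the bag rank of i exceeds h.

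**Core counts.** From now on consider only items with bag rank exceeding $h_-$. Let $s^\circ$ be the lowest threshold with $F_{h_-}(s)\le\lambda\mu t(s)$, or $+\infty$ if there is none. Call i *inner* if $S_i\ge s^\circ$ and *outer* otherwise.

By (6), an inner item has $R_0^i=t(s^\circ)$. For an outer item, no threshold $s\le S_i$ passes (2), so
$$R_0^i=r':=\max\{t(s)-1:\ 1+F_{h_-}(s)\le\lambda\mu(t(s)-1)\},\qquad\max\emptyset=0.$$
Every s in this set is at least $s^\circ$ and therefore lies above every outer score. This is why $r'$ does not depend on i. It also gives $r'<t(s^\circ)$.

If no outer item is selected, the sum in the lemma is at most $F_{h_-}(s^\circ)/t(s^\circ)\le\lambda\mu\le a(h)\mu$.

**Extension.** Suppose some outer item is selected. Then $r'\ge1$. By (6), the final threshold s of any selected outer item satisfies
$$F_h(s)+K\big(t(s)/r'-1\big)\le a(h)\mu t(s)\qquad\text{for all }h_-\le h\le h_+.\tag{7}$$
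Let $s^*$ be the lowest threshold satisfying (7), and put $t^*=t(s^*)$. Then $s^*<s^\circ$. Every selected item has $S_i\ge s^*$ and $R^i\ge r'$.

Now take i with $S_i\ge s^*$ and bag rank exceeding $h_+$. Equality holds in (6) throughout the window, and $r'\le R_0^i\le t^*$. Hence $s^*$ passes (3) in run i, so $R^i\ge t^*$. The sum in the lemma is therefore at most
$$\frac{F_{h_+}(s^*)}{t^*}+\frac{F_h(s^*)-F_{h_+}(s^*)}{r'}\le\frac{F_h(s^*)}{t^*}+K\Big(\frac1{r'}-\frac1{t^*}\Big)\le a(h)\mu.$$
The two inequalities use $F_h-F_{h_+}\le K$ and (7). □

*Proof of Theorem 3 and Theorem 4(a).* Condition on the pilot items. The other items remain exchangeable. Let $H^c$ count the non-pilot calibration outcomes above the k-th largest test outcome.

For test item j, form the bag consisting of j and the $n_1$ calibration items. Let $H_j$ count its outcomes above the k-th largest of the other $m-1$ test outcomes. The overall outcome order is uniform, so these counts have the same laws as for iid uniform outcomes. The k-th order statistic of l uniforms is Beta$(k,l-k+1)$. Thus $H^c$ has the stated law, and $H_j$ has the law of H.

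Item j is null exactly when its bag rank exceeds $H_j$, and in that case $H_j=H^c$. Since $\mathrm{FDP}\le1$,
$$\mathrm{FDP}\le\mathbf 1\{H^c<h_-\}+\sum_{j=1}^m\mathbf 1\{H_j\ge h_-\}\frac{\mathbf 1\{j\text{ is null and selected}\}}{R\vee1}.$$
Condition on the unordered bag and on the other test items. Then $H_j$ is fixed and j is uniform in the bag. Apply Lemma 8 with $h=H_j\wedge h_+$. The j-th summand has conditional mean at most $\mathbf 1\{H_j\ge h_-\}a(H_j\wedge h_+)/m$. Summing proves (4).

Given the pilot, Algorithm 1 either returns nothing or makes the bound (4) equal to $\alpha$. This proves Theorem 4(a). □

## B Asymptotic FDR and Power Proofs

Put $e_l=(\log l/l)^{1/2}$. Let P be the law of $(U,W)$ and $P_l$ the empirical law of l iid draws. Constants C and $c>0$ may change between lines.

**Lemma 9 (Rectangle bound).** *With probability $1-O(l^{-3})$, every axis-parallel rectangle Q satisfies*
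$$|P_l(Q)-P(Q)|\le C\big(e_l\sqrt{P(Q)}+e_l^2\big).$$

*Proof.* Apply Bernstein's inequality and a union bound to the $O(l^4)$ rectangles with corners on the grid of mesh $1/l$. Any rectangle lies between two such rectangles, the smaller possibly empty. Because the marginals are uniform, these can be chosen with probabilities differing by at most $4/l$. □

Let $\mathcal G$ be the event that this bound holds for the test sample, the calibration sample in use and the pilot. Then $\mathbb P(\mathcal G^c)=O(\nu^{-2})$. In the next lemma and in $x_h$, n denotes the size of the calibration sample in use, which is at least $\nu/2$.

**Lemma 10 (Global and local expansions).** *On $\mathcal G$, uniformly in r and h,*
$$\frac{1+C_h(r)}{n+1}=N(r/m)+O(\varepsilon+|x_h|+|\tau_m-\tau|),\qquad\frac{V(r)}m=N(r/m)+O(\varepsilon+|\tau_m-\tau|).\tag{8}$$
*Under Assumption 2 there are bounded mean-zero variables $\xi_c,\xi_t$, both $O(\varepsilon)$ on $\mathcal G$, with the following property. Let $\varepsilon\le D\to0$. On $\mathcal G$, uniformly over $d=r/m-z^*=O(D)$ and $x_h=O(D)$,*
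$$\frac{1+C_h(r)}{n+1}=\alpha z^*+gd-\rho x_h+\xi_c+O(D^{3/2}),\tag{9}$$
$$\frac{V(r)}m=\alpha z^*+gd+\xi_t+O(D^{3/2}).\tag{10}$$

*Proof.* Let $\Delta_c$ and $\Delta_t$ be the calibration and test empirical laws minus P. Take the increasing order statistics $u=U^t_{(r)}$ and $w=W^c_{(h)}$, with $w=0$ if $h=0$. Then
$$C_h(r)/n=N(u,w)+\Delta_c(U\le u,\,W>w).$$
Lemma 9 gives $u=r/m+O(\varepsilon)$ and $w=h/n+O(\varepsilon)$. The function N is 1-Lipschitz in each argument, which proves the first part of (8).

In the local range, replacing $(u,w)$ by $(z^*,\tau)$ adds or removes rectangles of probability $O(D)$. This changes a centered empirical mass by $O(\varepsilon\sqrt D+\varepsilon^2)=O(D^{3/2})$. Applied to the marginals, the same argument gives
$$u-z^*=d-\Delta_t(U\le z^*)+O(D^{3/2}),\qquad w-\tau=x_h-\Delta_c(W\le\tau)+O(D^{3/2}).$$
Expanding N about $(z^*,\tau)$, where it equals $\alpha z^*$, yields (9) with
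$$\xi_c=\Delta_c(U\le z^*,W>\tau)-g\,\Delta_t(U\le z^*)+\rho\,\Delta_c(W\le\tau).$$
For $V(r)$, repeat the argument with $w=W^t_{(k)}$ and with $\Delta_t$ in place of $\Delta_c$. This defines $\xi_t$ and uses only the test sample. □

**Localization.** Under Assumption 2, $N(z)-\alpha z\ge c(z-z^*)$ on $[z^*,1]$, and $N(z)-\alpha z\le-c(z^*-z)$ just left of $z^*$. Suppose an inequality has the form $N(r/m)-\alpha r/m+O(D)\le0$ uniformly in r, with $1/m\le D\to0$. Its largest solution then satisfies $r/m=z^*+O(D)$.

*Proof of Theorem 4(b) and (c).* **Levels.** A beta-binomial count is binomial given a uniform order statistic. Applying Hoeffding's inequality to both stages shows that H and $H^c$ leave the window with probability $O(\nu^{-2})$. Since $\mathbb Ex_H=0$ and $\hat\beta\le\log\nu$,
$$\alpha_0=\alpha+O(\nu^{-2}\log\nu).$$
On the window, $x_h=O(\varepsilon)$ and $a(h)=\alpha+O(\varepsilon\log\nu)$. Also $K/(n_1+1)=O(\varepsilon)$. We now work on $\mathcal G$ with $\nu$ large.

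**Part (b).** By (8), inequality (2) reads $N(r/m)-\alpha r/m+o(1)\le0$, uniformly in r. Inequality (3) has the same form with a nonnegative term added on the left.

Each fixed z with $N(z)<\alpha z$ has a neighboring grid point that passes (2), so $R_0/m\ge z_<-\eta$. The function $N(z)-\alpha z$ is bounded away from zero on $[z_\le+\eta,1]$, so $R/m\le z_\le+\eta$. The power bounds follow from (8), because A is continuous and nondecreasing.

If $z_<>0$, then $R_0/m$ is bounded below and the added term is $O(\varepsilon)$. Moreover $z_\le<1$, because $N(1)=1-\tau>\alpha$. Hence $R<m$. The length R passes (3) and $R+1$ does not, so $N(R/m)-\alpha R/m\to0$. By (8), $V(R)/R\to\alpha$. Boundedness gives the statements about expectations.

**Pilot accuracy.** Now impose Assumption 2. Apply the second part of (8) and localization to the pilot, with error $e_{n_0}$. Both $\hat t/n_0$ and the $\hat t$-th smallest pilot value $\hat u$ of U equal $z^*+O(e_{n_0})$.

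Put $y=l_0/n_0\asymp\nu^{-1/4}$, and note that $e_{n_0}/\sqrt y=o(\nu^{-1/4})$. Let I be the interval between the pilot order statistics $W_{(k_0)}$ and $W_{(k_0+l_0)}$, open on the left. It has empirical mass y. By Lemma 9 it lies within $O(y)$ of $\tau$ and has length $y+O(e_{n_0}\sqrt y)$.

The rectangle $[0,\hat u]\times I$ has probability $(\rho+O(y))|I|$. Its empirical mass, which is $\hat\rho y$, differs from this by $O(e_{n_0}\sqrt y)$. Therefore
$$\hat\beta=\rho/z^*+O(\nu^{-1/4}).\tag{11}$$

**Cancellation.** Now $a(h)=\alpha+O(\varepsilon)$. Localization gives $R_0/m=z^*+O(\varepsilon)$ and $R_0/m\le R/m\le z^*+O(\varepsilon)$. For $d=O(\varepsilon)$, the penalty in (3), divided by $n_1+1$, is $O(\varepsilon^2)$. By (11),
$$a(h)\,r/m=\alpha z^*+\alpha d-\rho x_h+O(\varepsilon^{3/2}).$$
The term $\rho x_h$ cancels against the same term in (9). Uniformly over the window, (3) becomes
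$$\kappa d+\xi_c+O(\varepsilon^{3/2})\le0.\tag{12}$$
Thus $R/m=z^*-\xi_c/\kappa+O(\varepsilon^{3/2})$. Substituting into (10) gives
$$\mathrm{FDP}=\alpha+\frac{\xi_t-\xi_c}{z^*}+O(\varepsilon^{3/2}),\qquad\frac{R-V}k=\Pi^*-\frac{(1-g)\xi_c/\kappa+\xi_t}{\tau}+O(\varepsilon^{3/2}).$$
The linear terms are bounded and have mean zero, and $\mathbb P(\mathcal G^c)=O(\nu^{-2})$. Taking expectations proves (c).

**The crBH rule.** Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). Hence $\mathbb P(|x_{H^\star}|>3\varepsilon)=O(\nu^{-2})$ in both size regimes. Also $\mathbb Ex_{H^\star}=O(1/n)$.

Averaging (8) over $H^\star$ turns (1) into $N(r/m)-\alpha r/m+O(\varepsilon+|\tau_m-\tau|)\le0$. Under Assumption 2, averaging (9) turns it locally into (12). The preceding arguments then apply unchanged. □

## C Proofs for the Existing Procedures

*Proof of Proposition 5.* Replace every test outcome Y by $1-Y$. This preserves the joint law and the observed data. It also exchanges nulls and non-nulls, since $k=m/2$. Hence $\mathrm{FDR}=\mathbb P(R>0)/2$.

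Here $H^\star=k$. Put $t=m^{-3/4}$. By the central limit theorem, the probability that at most k calibration outcomes exceed $1/2-t$ tends to 1/2. On that event, every calibration item with rank exceeding k has score at most $-t$.

With probability tending to one, at least $r=\lceil1/\alpha\rceil$ test scores exceed $-t$. When both events occur, $C_k(r)=0$ and (1) holds. Thus $\liminf\mathbb P(R>0)\ge1/2$. □

*Proof of Proposition 6.* We use three facts about Certified-crBH from Eqs. (9)–(12) and the proof of Corollary 9 in Liao et al. (2027). Put $\lambda'=\alpha-\delta-\gamma$ and $r_0=\lceil m/(\lambda'(n+1))\rceil$.

- It chooses a deterministic h with $\mathbb P(W^t_{(k+r_0)}<W^c_{(h)})\le\delta$.
- Under (5), $h/n\to\tau$.
- It returns a score prefix of length $R_{\rm cert}\le\bar R/(1-\gamma)$, where $\bar R$ is the largest solution of $1+C_h(r)\le\lambda'(n+1)r/m$.

**Constraints on h.** Note that $(k+r_0)/m=\tau+O(1/\nu)$. If $x_h>\varepsilon$ along a subsequence, the probability in the first fact tends to one. So $x_h\le\varepsilon$ eventually.

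Suppose $x_h\ge-c_1\varepsilon$. The event in the first fact occurs if two independent events do:

- The order statistic from the sample of size $\nu$ deviates from its mean by at least $3c_1\varepsilon$ in the favorable direction.
- The other order statistic deviates from its mean by less than $c_1\varepsilon$.

The second has probability tending to one. The first is a binomial tail event. Binomial tails are asymptotic to normal tails up to $o(\nu^{1/6})$ standard deviations (Feller, 1968, Ch. VII), so it has probability $\nu^{-9c_1^2/(2\tau(1-\tau))+o(1)}$. Fix $c_1$ small. Then eventually either $x_h<-c_1\varepsilon$ or $\delta\ge\nu^{-1/4}$.

Set $D=\delta+\gamma+|x_h|+\varepsilon\to0$. Since $1-\kappa\ge\alpha$ and $\rho>0$, both cases give
$$G:=z^*\delta+(1-\kappa)z^*\gamma-\rho x_h\ge cD.$$

**Power.** On $\mathcal G$, localization and (9) give
$$\kappa(\bar R/m-z^*)\le\rho x_h-(\delta+\gamma)z^*-\xi_c+O(D^{3/2}).$$
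Dividing $\bar R/m$ by $1-\gamma$ adds $\gamma z^*+O(D^2)$. Therefore, for some $c'>0$,
$$R_{\rm cert}/m\le z^*-(G+\xi_c)/\kappa+O(D^{3/2})\le z^*-\xi_c/\kappa-c'\varepsilon.$$
The count $r-V(r)$ is nondecreasing in r. Evaluate it at this upper bound using (10) with radius $\varepsilon$, and take expectations. This gives $\mathrm{Power}\le\Pi^*-c'(1-g)\varepsilon/\tau+O(\varepsilon^{3/2})$. □

## D Proof of the Lower Bound

### D.1 The population

Take $X=U$, $S=-U$ and $Y=-W$, and write $\zeta=1/2-U$. For $b\in(1/2-\alpha,1/2)$, let $\phi$ equal $1,0,-1$ on the three bands $[0,b)$, $[b,1-b]$, $(1-b,1]$. Give $(U,W)$ the density $1+(1-2u)\phi(w)$ on the unit square. Both marginals are uniform. For w in the middle band,
$$N(z,w)=z(1-w)-bz(1-z).$$
Thus $N(z)-\alpha z=bz(z-z^*)$ with $z^*=1-(1/2-\alpha)/b\in(0,1)$, and Assumption 2 holds.

Put $L=(1+2b-4bz^*)/b>0$. Direct calculation gives
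$$2A(z)-L\frac{N(z)}z=J^*-2b(z-z^*)^2,\qquad J^*=\Pi^*-L\alpha=2b(z^*)^2-L(1/2-b).\tag{13}$$
As $b\uparrow1/2$, $J^*\to4\alpha^2$. Fix b so that $J^*>0$.

Let $\vartheta_j$ be the probability that test item j is null, given all test scores. Given those scores, the selected set $\widehat{\mathcal S}$ is independent of the test outcomes.

### D.2 A valid rule leaves part of the level unused

**Lemma 11.** *With the sizes of Theorem 7, suppose the rules are valid and $\mathbb P(R>0)\to1$ along a sequence of n. Then, eventually along that sequence,*
$$\alpha-\mathrm{FDR}\ge c\,n^{-3/4-5\theta/8}(\log n)^{-1/2}.$$

*Proof.* **A statistic of the pooled sample.** Put
$$M=n+m,\quad\sigma=M/\sqrt n,\quad\ell=\lceil n^{1/2+3\theta/4}\rceil,\quad p=\lceil8/\theta\rceil,\quad t_0=\lfloor M/2\rfloor.$$
Then $\sqrt n=o(\ell)$ and $\ell/\sigma\asymp n^{-\theta/4}$. For $i=0,\dots,p$, set $v_t=(-1)^i\binom pi$ on the block $t_0-i\ell<t\le t_0-(i-1)\ell$. Set $v_t=0$ elsewhere. With $\nabla f(t)=f(t)-f(t-1)$,
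$$\sum_tv_t=0,\qquad\sum_{t>t_0}v_t=\ell,\qquad\Big|\sum_tv_tf(t)\Big|\le\ell^{p+1}\sup|\nabla^pf|.\tag{14}$$
The last bound holds because the sum consists of $\ell$ differences of order p and step $\ell$.

Let $\zeta_{[t]}$ be the value of $\zeta$ for the item with outcome rank t among all M items. Define
$$\psi=\sum_tv_t\zeta_{[t]}.$$
This is a function of the unordered pooled sample, and $|\psi|\le2^p\ell$.

**Conditioning.** Let $\mathcal F$ be generated by the observed data, the rule's randomization and the band of every item. Let $n'$ and $m'$ count the calibration and test items in the middle band, and put $M'=n'+m'$. Let $k'$ be k minus the number of test items in the first band.

Let $\mathcal T\in\mathcal F$ be the event that, in both samples, every band frequency is within $1/\log n$ of its probability. Its complement has probability smaller than any power of $1/n$. On $\mathcal T$,
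$$n'\sim(1-2b)n,\qquad m'\sim(1-2b)m,\qquad k'\sim m'/2.$$
Also on $\mathcal T$, the support of v consists of middle items whose ranks within the band are $(1/2+o(1))M'$.

The density is constant on the middle band. Given $\mathcal F$, the set of within-band ranks held by calibration items is therefore uniform. Independently of that set, the middle test items are in uniformly random order. On $\mathcal T$, such an item is null exactly when its place in this order exceeds $k'$. The status of every other test item is determined by $\mathcal F$.

**The conditional mean of $\psi$ is negligible.** Work on $\mathcal T$. A middle test item has a uniform within-band rank, so by (14) it contributes zero to $\mathbb E[\psi\mid\mathcal F]$. The r-th middle calibration item has within-band rank t with probability
$$\pi_r(t)=\frac{\binom{t-1}{r-1}\binom{M'-t}{n'-r}}{\binom{M'}{n'}}=\frac{f_r(t)\,f_{n'+1-r}(M'+1-t)}{f_{n'+1}(M'+1)}.$$
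Here $f_r$ is the mass function of a sum of r independent geometric variables on $\{1,2,\dots\}$ with success probability $q=n'/M'$. The denominator equals $q\,\mathbb P(\mathrm{Bin}(M',q)=n')$, which is at least $c/\sigma$ by Stirling's formula.

The geometric characteristic function has modulus
$$\big(1+4(1-q)q^{-2}\sin^2(\omega/2)\big)^{-1/2}\le(1+c\omega^2/q^2)^{-1/2},\qquad|\omega|\le\pi.$$
For $r\asymp n$ and $0\le j\le p$, Fourier inversion gives
$$\sup|\nabla^jf_r|\le\int_{\mathbb R}|\omega|^j(1+c\omega^2/q^2)^{-r/2}\,d\omega\le C(q/\sqrt r)^{j+1}\le C\sigma^{-j-1}.$$
For the middle step, substitute $\omega=qy/\sqrt r$ and use that $(1+cy^2/r)^{r/2}$ increases with r.

The product rule for differences now gives $\sup|\nabla^p\pi_r|\le C\sigma^{-p-1}$ for $n'/4\le r\le3n'/4$. For other r, Hoeffding's hypergeometric bound shows that the item falls in the support of v with probability at most $Ce^{-cn}$. By (14),
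$$\big|\mathbb E[\psi\mid\mathcal F]\big|\le Cn(\ell/\sigma)^{p+1}+Cne^{-cn}=O(1/n)=o(\ell/m).\tag{15}$$

**Covariance with the FDP.** Let $y_1,\dots,y_{m'}$ be the values of v at the pooled ranks of the middle test items, in outcome order. Let $\bar y$ and $\bar\zeta$ denote averages over those items. Define, on $\mathcal T$,
$$\Gamma=\frac1{R\vee1}\sum_{j\in\widehat{\mathcal S},\ j\text{ middle}}(\zeta_j-\bar\zeta),\qquad\Lambda=\sum_{u>k'}(y_u-\bar y),$$
and set both to zero off $\mathcal T$.

Condition on $\mathcal F$ and on the set of ranks held by the middle calibration items. Then $\psi$ and the FDP are, up to additive constants, linear statistics of a uniform permutation of $m'$ items. The covariance formula for such statistics gives $\Gamma\Lambda/(m'-1)$. The conditional mean of the FDP does not depend on the set of ranks. Hence, on $\mathcal T$,
$$\mathrm{Cov}(\psi,\mathrm{FDP}\mid\mathcal F)=\frac{\Gamma\,\mathbb E[\Lambda\mid\mathcal F]}{m'-1}.\tag{16}$$

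We first evaluate $\Lambda$. The $k'$-th middle test item has test rank k. By the beta-binomial law in Appendix A, its pooled rank is $M/2+O_P(\sqrt n)$. The expected number of calibration items in the support of v is $(p+1)\ell n/M=o(\ell)$. By (14), $\Lambda/\ell\to1$ in probability. Also $|\Lambda|/\ell\le2^{p+1}$.

Next we evaluate $\Gamma$, which satisfies $|\Gamma|\le1$. The null indicator of item j can differ from $\mathbf 1\{W_j>1/2\}$ only if $|W_j-1/2|\le\eta$ or $|W^t_{(k)}-1/2|>\eta$. The conditional density of $W_j$ is at most 2, and $W^t_{(k)}\to1/2$ in probability. Since $\mathbb P(W>1/2\mid U)=1/2-2b\zeta$, it follows that $\max_j|\vartheta_j-(1/2-2b\zeta_j)|\to0$ in mean.

Write $B=\mathbb E[(R\vee1)^{-1}\sum_{j\in\widehat{\mathcal S}}\zeta_j]$. We obtain
$$\alpha\ge\mathrm{FDR}=\tfrac12\mathbb P(R>0)-2bB+o(1),$$
so $\liminf B>0$. Each item is in the middle band with probability $1-2b$ whatever its score, and $\bar\zeta\to0$ in mean. Thus $\mathbb E\Gamma=(1-2b)B+o(1)\ge c$. Combining this with (15) and (16) gives
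$$\mathbb E[\psi(\mathrm{FDP}-\alpha)]\ge c\,\ell/m.\tag{17}$$

**Using validity.** Given the unordered pooled sample $\mathcal P$, the data are exchangeable. Validity therefore gives
$$\Phi:=\alpha-\mathbb E[\mathrm{FDP}\mid\mathcal P]\in[0,1].$$
Given all outcomes, on $\mathcal T$, the $\zeta$-values entering $\psi$ are iid uniform on $[-1/2,1/2]$. By Hoeffding's inequality, $|\psi|\le C\sqrt{\ell\log n}$ with probability $1-O(n^{-3})$. Since $\psi$ is a function of $\mathcal P$, (17) yields
$$c\,\ell/m\le\mathbb E[|\psi|\Phi]\le C\sqrt{\ell\log n}\,(\alpha-\mathrm{FDR})+O(\ell n^{-3}).$$
As $m=O(n^2)$, we conclude that $\alpha-\mathrm{FDR}\ge c\sqrt{\ell/\log n}\,/m$. This is the claimed order. □

### D.3 From unused level to lost power

**Lemma 12.** *For this population and $m=2k$, every rule satisfies*
$$\mathrm{Power}\le\Pi^*-L(\alpha-\mathrm{FDR})-c\,\mathbb E(R/m-z^*)^2+Ce_m^{3/2}.$$

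*Proof.* **Reduction to prefixes.** Let f be the density of $(U,W)$. For $u<u'$ and $w<w'$,
$$f(u,w)f(u',w')-f(u,w')f(u',w)=2(u'-u)(\phi(w)-\phi(w'))\ge0.$$
So, given the unordered outcomes of two test items, the better-scored item is at least as likely to hold the better outcome. Hence $U_j<U_i$ implies $\vartheta_j\le\vartheta_i$. Replacing $\widehat{\mathcal S}$ by the score prefix of equal size therefore cannot decrease $\mathrm{Power}-L\cdot\mathrm{FDR}$. We may assume the rule returns a prefix.

**Expansion of $V(r)$.** Write $e=e_m$, $r^*=\lfloor z^*m\rfloor$ and $d=r/m-z^*$. Index the test items by increasing U, and define
$$Z(r)=\frac1m\Big(\sum_{j\le r}-\sum_{j\le r^*}\Big)\big(\mathbf 1\{W_j>1/2\}-N'(U_j)\big).$$
Given the test scores, each $Z(r)$ has mean zero.

Work on the event of Lemma 9 for the test sample. The proof of (10), with radius e, gives $V(r^*)/m=N(z^*)+\xi_t+O(e^{3/2})$ and $\xi_t=O(e)$.

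The items between positions $r^*$ and r span a U-interval of length $O(|d|+e^2)$. Among them, those whose null status differs from $\mathbf 1\{W_j>1/2\}$ have $|W_j-1/2|=O(e)$. The density is bounded, so by Lemma 9 their empirical mass is $O(e|d|+e^2)$. Also $N'(U_j)=N'(j/m)+O(e)$. Uniformly in r, therefore,
$$V(r)/m=N(r/m)+\xi_t+Z(r)+O(e|d|+e^{3/2}).$$

**The tradeoff.** Put $J(r)=(r-V(r))/k-LV(r)/(r\vee1)$ and $z_0=J^*/4$. For $r\ge z_0m$, (13) gives
$$J(r)=J^*-2bd^2-(2+Lm/r)\big(V(r)/m-N(r/m)\big).$$
In this range $(m/r-1/z^*)\xi_t=O(e|d|)$, and $Ce|d|\le bd^2+C'e^2$. For $r<z_0m$ we have simply $J(r)\le2r/m\le J^*/2$. Thus, for large m and every r,
$$J(r)\le J^*-cd^2-(2+L/z^*)\xi_t-\mathbf 1\{r\ge z_0m\}(2+Lm/r)Z(r)+Ce^{3/2}.$$

Set $r=R$. The terms containing $\xi_t$ and $Z(R)$ are bounded and have mean zero. For the latter, this holds because R is independent of the test outcomes given the test scores. The excluded event has probability $O(m^{-3})$. Taking expectations and using $J^*=\Pi^*-L\alpha$ proves the lemma. □

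*Proof of Theorem 7.* The FDR statement follows from Lemma 11.

Suppose that $\mathrm{Power}>\Pi^*-n^{-3/4-\theta}$ along a subsequence. Since $\mathrm{FDR}\le\alpha$, Lemma 12 forces $R/m\to z^*$ in probability along it, and hence $\mathbb P(R>0)\to1$. Lemmas 11 and 12 then give
$$\Pi^*-\mathrm{Power}\ge c\,n^{-3/4-5\theta/8}(\log n)^{-1/2}-C\,n^{-3/4-3\theta/4}(\log n)^{3/4}.$$
The right side exceeds $n^{-3/4-\theta}$ for large n, a contradiction. □
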